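\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Energy-Efficient Data Transmission with Non-FIFO Packets Split Before Their Sizes Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Liu showed that a sequence with one non-FIFO packet can be made First-In-First-Out (FIFO) by a single split, with no loss of energy. The time windows and the order of their sub-packets do not depend on the packet sizes. This paper asks how many sub-packets such a fixed pattern needs for $N$ packets with arbitrary known windows over a time-invariant channel. The pattern is chosen first, and the bits are distributed over it offline once the sizes are revealed. When nothing is known about the sizes and no loss is allowed, we find the minimum exactly for every sequence; its largest value is $N+\lfloor N^2/4\rfloor$. When each size is known within a factor $\rho$ and the bandwidth may be enlarged by a factor $1+\eps\le2$, we construct a pattern with $O((\rho N/\eps)\log^3(2\rho/\eps))$ sub-packets that never needs more than the optimal energy of the original link. This bound is linear in $N$, however the windows are nested or scaled. For Shannon's power function and every $\rho>1$, we show that some sequences need $\Omega(N\min\{N,(\rho-1)/\eps\})$ sub-packets. For $\rho\ge2$, the worst case is thus determined up to a factor polylogarithmic in $\rho/\eps$.
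\end{abstract}

\section{Introduction}
The power of a wireless transmitter is a convex function of its rate, so energy is saved by sending data as evenly as the deadlines allow. For packets whose deadlines follow the order of their arrivals, the best schedule is well understood. Reference \cite{UPE} treated a common deadline, and \cite{ZM} showed that the optimal departure curve under individual deadlines is a taut string. This method is known as ``String Tautening''.

When services with different delay budgets share a link, a later packet may have an earlier deadline. Zhou and Liu \cite{ZL} considered one such packet. They split its predecessor into two sub-packets so that the sequence becomes FIFO, and then found the best size for the first sub-packet, called the split factor. Arbitrary deadlines were studied in \cite{ZL2}, and earlier by Yao, Demers and Shenker \cite{YDS} for processor speed scaling. Serving the earliest deadline first at the optimal rate cuts $N$ packets into at most $2N-1$ pieces.

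These general solutions lack a useful feature of \cite{ZL}. There, the windows and the order of the sub-packets are fixed by the arrival instants and deadlines alone, and only the split factor depends on the sizes. A transmitter and a receiver can therefore agree on one sequence of fragments and reuse it whenever the same timing recurs with new payloads. In the general solutions, a change of sizes changes which packet is interrupted by which. It is natural to ask \emph{how many sub-packets are needed if the split and reorder process must be fixed before the sizes are known}. We are not aware of earlier work on this question.

We answer it for arbitrary known windows, assuming that the exact sizes become available before transmission starts.
\begin{itemize}
\item If the sizes are unrestricted and no loss is allowed, packet $i$ needs $1+\nu_i$ sub-packets, where $\nu_i$ is the largest number of disjoint windows strictly inside its own. One pattern attains all these minima together (Theorem~\ref{thm:exact}).
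\item If each size is known within a factor $\rho$ and a fraction $\eps\in(0,1]$ of extra bandwidth is allowed, then $O((\rho N/\eps)\log^3(2\rho/\eps))$ sub-packets suffice to match the optimal energy (Theorem~\ref{thm:upper}). This is the main result.
\item For Shannon's power function, $\rho>1$ and $0\le\eps\le1$, the worst case needs $\Omega(N\min\{N,(\rho-1)/\eps\})$ sub-packets (Theorem~\ref{thm:lower}).
\end{itemize}
Thus any uncertainty in the sizes makes the worst-case number quadratic in $N$. Under bounded uncertainty, any fixed bandwidth margin makes it linear again.

The closest results come from other fields. In \cite{ARSSV}, intervals are cut into pieces that each contain an original interval, so as to preserve their intersection graph. Theorem~\ref{thm:exact} uses a similar device, but our pieces must cover the windows. In the study of process flexibility, expanders with $O(n/\eps)$ links serve nearly all of any bounded demand in a balanced system of $n$ plants \cite{CCTZ}, and \cite{CMZZ} treats asymmetric systems with random demand. In those models any product may be linked to any plant, and the loss is measured in total. Here the links are confined to windows, and every packet must be delivered at nearly its optimal rate. For arbitrary bipartite graphs, the related matching covers can require superlinear size \cite{GKK}. Our sparsification step adapts the use of the Lov\'asz local lemma in \cite{FM,BL,BST}.

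\section{System Model}
\subsection{Data Flow Model}
There are $N$ packets $P_1,\dots,P_N$. Packet $P_i$ has size $B_i>0$ and must be sent within its \emph{window} $I_i=[t_{a,i},t_{d,i}]$, where $t_{a,i}<t_{d,i}$. No order is assumed, and ties are allowed. The closed intervals between consecutive distinct window endpoints are called \emph{cells}; there are fewer than $2N$ of them. We write $|U|$ for the length of a set of instants $U$, and $q(S)=\sum_{i\in S}q_i$ for a vector $q$.

Partial knowledge of the sizes is described by nominal sizes $b_i>0$ and a factor $\rho\ge1$. The size vector is then known to lie in
\[
\mathcal B(b,\rho)=\{B:\ b_i\le B_i\le\rho b_i\ \text{for all } i\}.
\]

\subsection{Transmission Model}
One packet is sent at a time, and it may be interrupted. Rate $r$ requires power $f(r)$, where $f$ is increasing and strictly convex with $f(0)=0$. The main example is Shannon's function
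\begin{equation}\label{shannon}
f(r)=\sigma^2(2^{2r}-1).
\end{equation}
Enlarging the bandwidth by a factor $1+\eps$ replaces $f$ by
\[
f_\eps(r)=(1+\eps)f\big(r/(1+\eps)\big).
\]

Let $E^*(B)$ be the minimum energy under $f$. We use the following known fact \cite{YDS,BKP}. One schedule is optimal for all $f$. It sends each $P_i$ at a constant rate $s_i(B)>0$, and its rate is at least $s_i(B)$ almost everywhere on $I_i$.

The time that this schedule spends on $P_i$ is $q_i(B)=B_i/s_i(B)$. Hence $E^*(B)=\sum_iq_i(B)f(s_i(B))$, and every set $S$ of packets satisfies
\begin{equation}\label{feas}
\sum_{i\in S}q_i(B)\le\Big|\bigcup_{i\in S}I_i\Big|.
\end{equation}

\subsection{Problem Formulation}
\begin{Def}
A \emph{pattern} $\Pi$ gives each $P_i$ a nonempty finite list of sub-packets. Each sub-packet has a \emph{sub-window}, which is a closed subinterval of $I_i$ of positive length. No sub-window of the pattern may lie in the interior of another.
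\end{Def}

The last condition says that the sub-packets form a FIFO sequence: if they are sorted by arrival instant, with ties broken by deadline, then their deadlines are nondecreasing.

Once $B$ is revealed, each $B_i$ is divided into nonnegative \emph{split factors}, one for each sub-packet of $P_i$. The resulting FIFO sequence is sent by String Tautening. Let $E^\eps_\Pi(B)$ be the energy under $f_\eps$ with the best split factors.

\begin{Def}
A pattern is \emph{$\eps$-efficient} on a set of size vectors if $E^\eps_\Pi(B)\le E^*(B)$ for every $B$ in the set. It is \emph{lossless} if it is $0$-efficient.
\end{Def}

For $f(r)=r^\alpha$, being $\eps$-efficient is the same as using at most $(1+\eps)^{\alpha-1}E^*(B)$ with no extra bandwidth. Our objective is an $\eps$-efficient pattern with few sub-packets.

\section{The Proposed Split and Reorder Strategies}
We describe two constructions here and analyze them in the next section.

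\subsection{The Strategy for Unknown Sizes}
Let $\nu_i$ be the largest number of pairwise disjoint windows in the interior of $I_i$. Algorithm~\ref{alg:exact} covers $I_i$ with $1+\nu_i$ sub-windows.

\begin{algorithm}
\caption{Pattern for unknown sizes (run for each $P_i$)}\label{alg:exact}
\begin{algorithmic}[1]
\STATE If $\nu_i=0$, output $I_i$ and stop.
\STATE Set $x_0=t_{a,i}$. For $j=1,\dots,\nu_i$, set $x_j=\min\{t_{d,k}:t_{a,k}>x_{j-1}\}$ and output $[x_{j-1},x_j]$.
\STATE Set $z=\max\{t_{a,k}:t_{d,k}<t_{d,i}\}$ and output $[z,t_{d,i}]$.
\end{algorithmic}
\end{algorithm}

Extend the recursion of Step 2 to all $j$, with $\min\emptyset=\infty$. By induction, $x_j$ is the earliest instant by which $j$ disjoint windows starting after $t_{a,i}$ can all end. Therefore
\begin{equation}\label{greedy}
x_{\nu_i}<t_{d,i}\le x_{\nu_i+1},
\end{equation}
which also shows how to compute $\nu_i$.

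In the setting of \cite{ZL}, the predecessor of the non-FIFO packet $P_j$ receives $[t_{a,j-1},t_{d,j}]$ and $[t_{a,j},t_{d,j-1}]$. This is exactly the process of that paper. As a larger example, take the windows $[0,10]$, $[1,4]$, $[2,3]$, $[5,7]$ and $[6,9]$. Then $P_1$ receives $[0,3]$, $[3,7]$ and $[6,10]$, and $P_2$ receives $[1,3]$ and $[2,4]$. The fixed order is $P_1P_2P_3P_2P_1P_4P_5P_1$.

\subsection{The Strategy for Approximately Known Sizes}
To use fewer sub-packets, we let each packet use only some of the cells in its window. The selection must work for all sizes in $\mathcal B(b,\rho)$ at once.

Algorithm~\ref{alg:sparse} first spreads the nominal transmission time of each packet evenly over its window. Deeply nested windows can make the resulting load very high, so each packet gives up the cells that shorter windows already load heavily. What remains is a bipartite graph of bounded load, which can be sparsified.

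\begin{algorithm}
\caption{Pattern for $\mathcal B(b,\rho)$ and $0<\eps\le1$}\label{alg:sparse}
\begin{algorithmic}[1]
\STATE Number the packets so that $|I_1|\le\dots\le|I_N|$. Set $p_i=q_i(b)$, $m=\lceil\log_2(16/\eps)\rceil$ and $A=8\rho m/\eps$.
\STATE Let $g_i=\sum_{k\le i}(p_k/|I_k|)\mathbf 1_{I_k}$. Let $F_i$ be the union of the cells of $I_i$ in whose interior $g_i\le6m$.
\STATE Form a graph on the packets and cells. Join $i$ to each cell $c\subseteq F_i$ by an edge of weight $y_{ic}=p_i|c|/|I_i|$. Give the vertices the weights $w_i=p_i/A$ and $w_c=|c|/A$.
\STATE Obtain new edge weights $y'$ from Lemma~\ref{lem:sparse} below, with $\Lambda=6mA$.
\STATE Give $P_i$ the sub-window $c$ whenever $y'_{ic}>0$.
\end{algorithmic}
\end{algorithm}

\section{The Optimality of the Proposed Strategies}
Let $W_i$ denote the union of the sub-windows of $P_i$. The energy of a pattern depends only on these sets.

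\begin{Lem}\label{lem:avail}
$E^\eps_\Pi(B)$ is the minimum energy under $f_\eps$ among the schedules that send each $P_i$ only during $W_i$.
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

\subsection{The Exact Minimum for Unknown Sizes}
\begin{Thm}\label{thm:exact}
For any windows and any $f$, Algorithm~\ref{alg:exact} gives a pattern that is lossless for all positive size vectors. Every pattern with this property gives each $P_i$ at least $1+\nu_i$ sub-packets. The minimum number of sub-packets is thus $N+\sum_i\nu_i$, and its largest value over all sequences is $N+\lfloor N^2/4\rfloor$.
\end{Thm}
\begin{IEEEproof}
By construction, each output interval contains a whole window and has no window in its interior. Hence no output interval lies in the interior of another.

If $\nu_i\ge1$, then $z>t_{a,i}$. Also $z\le x_{\nu_i}$, since otherwise $x_{\nu_i+1}<t_{d,i}$, contrary to (\ref{greedy}). So $W_i=I_i$ for every $i$, and the pattern is lossless by Lemma~\ref{lem:avail}.

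Conversely, suppose that a pattern has $W_i\ne I_i$. Since $W_i$ is closed, $|W_i|<|I_i|$. Take $B_i=1$ and let the other sizes tend to zero. Jensen's inequality and strict convexity give
\[
E^0_\Pi(B)\ge|W_i|f(1/|W_i|)>|I_i|f(1/|I_i|).
\]
The rate function $\sum_k(B_k/|I_k|)\mathbf 1_{I_k}$ is feasible for the original packets, and its energy tends to the right-hand side. The pattern is therefore not lossless.

So a lossless pattern covers every $I_i$. Choose $\nu_i$ disjoint windows in the interior of $I_i$, and one point in each of the $1+\nu_i$ gaps that they leave in $I_i$. A sub-window containing two of these points would have another packet's window in its interior, and hence also that packet's sub-windows. Thus $1+\nu_i$ sub-windows are needed.

Finally, let $\nu=\max_i\nu_i$. There are $\nu$ disjoint windows, which we may take to be minimal under inclusion. Their packets have $\nu_k=0$, so $\sum_i\nu_i\le\nu(N-\nu)\le\lfloor N^2/4\rfloor$. Equality holds for $\lceil N/2\rceil$ equal windows with $\lfloor N/2\rfloor$ disjoint windows in their interior.
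\end{IEEEproof}

\subsection{A Linear Bound for Approximately Known Sizes}
We need three lemmas. The first turns uncertainty in the sizes into a bound on the transmission times.

\begin{Lem}\label{lem:mono}
If $B\in\mathcal B(b,\rho)$, then $q_i(B)\le\rho\,q_i(b)$ for all $i$.
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

The second shows that Step 2 of Algorithm~\ref{alg:sparse} bounds the load while discarding little of each window.

\begin{Lem}\label{lem:trim}
For every packet $i$ and every cell $c$,
\[
|I_i\setminus F_i|\le2^{-m}|I_i|,\qquad\sum_{k:\,c\subseteq F_k}\frac{p_k}{|I_k|}\le6m.
\]
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:trim}.
\end{IEEEproof}

The third concerns an arbitrary simple graph with edge weights $y\ge0$ and vertex weights $w>0$. Write $y[X]$ for the weight of the edges with both ends in $X$, and $\deg_y(v)$ for the weight of the edges at $v$.

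\begin{Lem}\label{lem:sparse}
Suppose that the graph has $n$ vertices and that $\deg_y(v)\le\Lambda w_v$ for all $v$, where $\Lambda\ge2$. Then there are edge weights $y'\ge0$, positive on only $O(n\Lambda\log\Lambda)$ edges, such that for all nonempty vertex sets $X$ and all vertices $v$,
\begin{gather}
\frac78\le\frac{y'[X]+w(X)}{y[X]+w(X)}\le\frac98,\label{sets}\\
\deg_{y'}(v)+w_v\ge\tfrac78\big(\deg_y(v)+w_v\big).\label{degs}
\end{gather}
A randomized algorithm with expected time polynomial in $n$ and $\Lambda$ finds them with probability at least $1-1/n$.
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:sparse}.
\end{IEEEproof}

Running times count arithmetic operations, and all implied constants are absolute.

\begin{Thm}\label{thm:upper}
For any windows, nominal sizes $b$, $\rho\ge1$ and $0<\eps\le1$, Algorithm~\ref{alg:sparse} gives a pattern with
\begin{equation}\label{count}
O\Big(\frac{\rho N}{\eps}\log^2\frac2\eps\,\log\frac{2\rho}\eps\Big)
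\end{equation}
sub-packets. For every $B\in\mathcal B(b,\rho)$, there is a schedule that sends each $P_i$ within $W_i$ at rate $(1+\eps)s_i(B)$. Consequently the pattern is $\eps$-efficient on $\mathcal B(b,\rho)$ for every $f$. It can be found with probability at least $1-1/N$ in expected time polynomial in $N$ and $\rho/\eps$.
\end{Thm}
\begin{IEEEproof}
We have $\deg_y(i)\le p_i=Aw_i$, and Lemma~\ref{lem:trim} gives $\deg_y(c)\le6m|c|=\Lambda w_c$. So Lemma~\ref{lem:sparse} applies with $N<n<3N$ and $\Lambda=48\rho m^2/\eps$, which gives (\ref{count}). It also gives the running time, since $p$ is computable in polynomial time \cite{YDS}.

Fix $B\in\mathcal B(b,\rho)$ and write $q=q(B)$. We claim that every set $S$ of packets satisfies
\begin{equation}\label{hall}
q(S)\le(1+\eps)|U|,\qquad\text{where } U=\bigcup_{i\in S}W_i.
\end{equation}
We identify a union of cells with the corresponding set of vertices.

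Classify the packets of $S$ by the uncovered fraction $\theta_i=|I_i\setminus U|/|I_i|$ of their windows. For $1\le l\le m-1$, put
\[
T_l=\{i\in S:\ 2^{-l}<\theta_i\le2^{1-l}\}.
\]
Let $T_m$ consist of the remaining packets of $S$, which have $\theta_i\le2^{1-m}$.

For $2\le l\le m$, let $V_l$ be the union of the cells that lie in a window of $T_l$ but not in $U$. Each such window satisfies $|I_i\setminus U|\le2^{2-l}|I_i\cap U|$. A minimal subfamily of these windows with the same union covers each point at most twice. Hence
\begin{equation}\label{cover}
|V_l|\le8\cdot2^{-l}|U|.
\end{equation}

\emph{Case 1: windows that are almost covered.} By (\ref{feas}) and (\ref{cover}),
\[
q(T_m)\le|U|+|V_m|\le(1+\eps/2)|U|.
\]

\emph{Case 2: windows that are partly covered.} Let $2\le l\le m-1$, $\theta=2^{-l}$ and $X=T_l\cup V_l$. By Lemma~\ref{lem:trim},
\[
y[X]\ge(\theta-2^{-m})p(T_l)\ge\theta\,p(T_l)/2.
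\]
All selected cells of the packets in $T_l$ lie in $U$, so $y'[X]=0$. Then (\ref{sets}) gives $y[X]\le w(X)/7$. Using (\ref{cover}) and $A\ge32/\eps>2^m>1/\theta$, we obtain
\[
\frac{\theta\,p(T_l)}2\le\frac{p(T_l)+|V_l|}{7A}\le\frac{\theta\,p(T_l)}7+\frac{8\theta|U|}{7A}.
\]
It follows that $p(T_l)\le4|U|/A$.

\emph{Case 3: windows that are mostly uncovered.} Let $X=T_1\cup U$. Then $y[X]\le p(T_1)/2$, while $y'[X]=\sum_{i\in T_1}\deg_{y'}(i)$. Lemma~\ref{lem:trim} gives $\deg_y(i)\ge\frac78p_i$. From (\ref{degs}) and (\ref{sets}), respectively,
\begin{align*}
y'[X]&\ge\tfrac{49}{64}p(T_1)-\tfrac18w(T_1),\\
y'[X]&\le\tfrac9{16}p(T_1)+\tfrac18w(T_1)+\tfrac18w(U).
\end{align*}
Therefore $\big(\frac{13}{64}-\frac1{4A}\big)p(T_1)\le\frac{|U|}{8A}$. Since $A\ge4$, this gives $p(T_1)\le|U|/A$.

Combining the three cases with Lemma~\ref{lem:mono}, we get
\[
q(S)\le(1+\eps/2)|U|+4\rho m|U|/A=(1+\eps)|U|,
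\]
which proves (\ref{hall}). In particular, every packet receives a cell. No cell lies in the interior of another, so the output is a pattern.

By the max-flow min-cut theorem, (\ref{hall}) allows the time in the cells to be shared so that each $P_i$ receives $q_i/(1+\eps)$ within $W_i$. Sending at rate $(1+\eps)s_i(B)$ during that time delivers $B_i$ bits. The energy under $f_\eps$ is $\sum_iq_if(s_i(B))=E^*(B)$, and Lemma~\ref{lem:avail} completes the proof.
\end{IEEEproof}

If a protocol confines all packet sizes to one range with ratio $\rho$, we may take all $b_i$ equal to its lower end. The pattern then needs no information about the individual sizes.

\subsection{A Lower Bound for Approximately Known Sizes}
\begin{Thm}\label{thm:lower}
Let $f$ be given by (\ref{shannon}), and let $N\ge1$, $\rho>1$ and $0\le\eps\le1$. There are $N$ windows and nominal sizes $b$ for which every $\eps$-efficient pattern on $\mathcal B(b,\rho)$ has at least
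\[
\frac N{768}\min\Big\{N,\frac{\rho-1}\eps\Big\}
\]
sub-packets. For $\eps=0$ the minimum is read as $N$, and the bound holds for every $f$.
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

To combine the results, let $M$ be the number of sub-packets needed under (\ref{shannon}) in the worst case over windows and nominal sizes. For $\eps=0$ and any $\rho>1$, Theorems~\ref{thm:exact} and \ref{thm:lower} give $M=\Theta(N^2)$. For $\rho\ge2$ and $0<\eps\le1$, the three theorems give
\[
c_1\min\Big\{N,\frac\rho\eps\Big\}\le\frac MN\le c_2\min\Big\{N,\frac\rho\eps\log^3\frac{2\rho}\eps\Big\}
\]
with absolute constants $c_1,c_2>0$.

\section{Conclusion}
We studied split and reorder processes that are fixed when the windows are known but the sizes are not. Without size information, the smallest lossless pattern has exactly $N+\sum_i\nu_i$ sub-packets. With sizes known within a constant factor and a constant bandwidth margin, $O(N)$ sub-packets suffice for every arrangement of windows. For Shannon's function and $\rho\ge2$, the better of the two constructions is optimal in the worst case up to a factor $O(\log^3(2\rho/\eps))$. We have not closed this gap, and the constant in Theorem~\ref{thm:upper} is large. For $\eps>0$ our lower bound uses high signal-to-noise ratios, so the best dependence on $\eps$ for a fixed polynomial $f$ remains open.

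\appendices
\section{Proof of Lemmas~\ref{lem:avail} and \ref{lem:mono}}\label{app:basic}
\emph{Lemma~\ref{lem:avail}.} Any schedule of the sub-packets sends $P_i$ only during $W_i$. Conversely, take a schedule with this property. Assign each instant spent on $P_i$ to the first of its sub-windows containing that instant. The bits assigned to the sub-windows define split factors for which the given rate function is feasible.

Serving the earliest deadline first with the same rate function is also feasible, and for a FIFO sequence this can be done in FIFO order. String Tautening is optimal for a FIFO sequence \cite{ZM}, so it uses no more energy. \hfill$\Box$

\emph{Lemma~\ref{lem:mono}.} Let $r$ and $r^0$ be the optimal rate functions for $B$ and $b$, and let $S=\{i:s_i(B)<s_i(b)\}$. For almost every $t$ at which the schedule for $B$ sends some $i\in S$,
\[
r(t)=s_i(B)<s_i(b)\le r^0(t).
\]
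So the schedule for $b$ sends some packet $k$ at $t$. Since $t\in I_k$, we have $s_k(B)\le r(t)<r^0(t)=s_k(b)$, and hence $k\in S$. Consequently $\sum_{i\in S}q_i(B)\le\sum_{i\in S}q_i(b)$.

But $B_i\ge b_i$ implies $q_i(B)>q_i(b)$ for each $i\in S$. Thus $S$ is empty, and $q_i(B)\le\rho b_i/s_i(b)=\rho\,q_i(b)$ for all $i$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:trim}}\label{app:trim}
For the second inequality, let $k$ be the largest index with $c\subseteq F_k$, if there is one. The sum is at most the value of $g_k$ inside $c$, which is at most $6m$.

The first inequality follows from a moment estimate of the kind known for the Average Rate policy \cite{YDS}. The windows with index at most $k$ that meet $I_k$ lie in an interval of length $3|I_k|$. By (\ref{feas}),
\begin{equation}\label{triple}
\sum_{j\le k:\ I_j\cap I_k\ne\emptyset}p_j\le3|I_k|.
\end{equation}
Expanding the power and sorting the indices gives
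\[
\int_{I_i}g_i^m\,dt\le m!\sum|I_{k_m}|\prod_{j=1}^m\frac{p_{k_j}}{|I_{k_j}|}.
\]
The sum runs over $i=k_0\ge k_1\ge\dots\ge k_m$ such that consecutive windows meet. Apply (\ref{triple}) to the sums over $k_m,k_{m-1},\dots,k_1$ in turn. The integral is then at most $m!\,3^m|I_i|\le(3m)^m|I_i|$. By Markov's inequality, $g_i$ exceeds $6m$ on at most a fraction $2^{-m}$ of $I_i$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
We round the weights one binary digit at a time, as in \cite{LSV}. The directions of rounding come from the local lemma applied to connected sets, as in \cite{FM,BL,BST}. The additional steps below handle arbitrary vertex weights. For a finite set, $|\cdot|$ denotes cardinality.

\begin{Lem}\label{lem:sign}
Let a simple graph have maximum degree at most $d$, where $d\ge2$, and fix an order on the edges at each vertex. There are edge signs $\chi_e\in\{-1,1\}$ such that
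\begin{equation}\label{disc}
|\chi(Q)|\le4\sqrt{k|Q|\ln d}
\end{equation}
in both of the following cases: (a) $Q$ is the set of edges inside a set of $k$ vertices; (b) $Q$ is an initial segment of the edges at a vertex, and $k=1$.
\end{Lem}
\begin{IEEEproof}
By the Cauchy--Schwarz inequality, it suffices in (a) to treat connected sets with $k\ge2$. Choose the signs independently and uniformly. Call a failure of (\ref{disc}) a bad event of order $k$. By Hoeffding's inequality, its probability is at most $2d^{-8k}$.

A connected set of $k$ vertices is traced by a walk of length $2(k-1)$ from any of its vertices. Also, each edge lies in at most $2d\le d^2$ initial segments. Hence each edge is involved in at most $d^{2k}$ events of order $k$.

Give each event of order $k$ the value $\xi=d^{-6k}$. The values of the events involving one edge sum to at most $\sum_{j\ge1}d^{-4j}\le2d^{-4}$. An event of order $k$ involves at most $kd$ edges. Taking the product over the events that share an edge with it, and using $1-\xi'\ge e^{-2\xi'}$, we find
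\[
\xi\prod(1-\xi')\ge d^{-6k}e^{-4k/d^3}\ge d^{-7k}\ge2d^{-8k}.
\]
The local lemma \cite[Theorem 1.1]{HSS} states that all bad events can be avoided if each has probability at most $\xi\prod(1-\xi')$.
\end{IEEEproof}

\emph{Step 1: bounding the normalized degrees.} For an edge $e=uv$, put $\mu_e=\min\{w_u,w_v\}$ and $\pi_e=y_e/\mu_e$. We first reduce to the case $\deg_\pi\le5\Lambda$.

The matrix $H_{vu}=y_{uv}/w_u$ has column sums at most $\Lambda$. So the vector $x=\sum_{j\ge0}(H/(2\Lambda))^j\mathbf 1$ satisfies $x\ge\mathbf 1$, $\sum_vx_v\le2n$ and $Hx\le2\Lambda x$. Put $\kappa_v=\lceil x_v\rceil\le2x_v$. Then $n'=\sum_v\kappa_v\le3n$ and $H\kappa\le4\Lambda\kappa$.

Replace each $v$ by $\kappa_v$ copies of weight $w_v/\kappa_v$. Replace each edge $uv$ by all edges between the two sets of copies, each of weight $y_{uv}/(\kappa_u\kappa_v)$. In the new graph, the $\pi$-degree of a copy of $v$ is at most
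\[
\sum_u\frac{y_{uv}}{\kappa_v}\Big(\frac{\kappa_v}{w_v}+\frac{\kappa_u}{w_u}\Big)=\frac{\deg_y(v)}{w_v}+\frac{(H\kappa)_v}{\kappa_v}\le5\Lambda.
\]
Merging the copies and adding their weights preserves (\ref{sets}) and (\ref{degs}), and does not increase the number of positive edges. We may therefore work in the new graph.

\emph{Step 2: rounding.} A \emph{test} is a pair $(Q,k)$ of one of two kinds:
\begin{itemize}
\item $Q$ is the set of edges inside a set of $k\ge1$ vertices;
\item $Q=\{e\ni v:\mu_e>s\}$ for a vertex $v$ and some $s\ge0$, and $k=1$.
\end{itemize}
The value of a test is $\pi(Q)+k$. We modify $\pi$ while keeping every value between $7/8$ and $9/8$ times its original value. As long as this holds, all $\pi$-degrees are at most $\frac98(5\Lambda+1)\le7\Lambda$.

Put $d_l=7\Lambda2^l$ and $\gamma_l=2\sqrt{2^{-l}\ln d_l}$. For $l_0\ge1$,
\[
\sum_{l>l_0}\gamma_l=O\Big(\sqrt{2^{-l_0}(l_0+\ln\Lambda)}\Big).
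\]
So we can choose $l_0$ with $2^{l_0}=O(\log\Lambda)$ for which this sum is at most $1/20$.

Let $L=\max\{l_0,\lceil\log_2(100n')\rceil\}$, and round each $\pi_e$ down to a multiple of $2^{-L}$. Since $|Q|\le kn'$, every test keeps at least $0.99$ of its value.

Now take $l=L,L-1,\dots,l_0+1$ in turn. The current weights are multiples of $2^{-l}$. Let $G_l$ consist of the edges whose weights are odd multiples. Its maximum degree is at most $d_l$. Apply Lemma~\ref{lem:sign} to $G_l$, ordering the edges at each vertex by decreasing $\mu_e$, and add $2^{-l}\chi_e$ to the weight of each of its edges. All weights become nonnegative multiples of $2^{-(l-1)}$.

Before this change, $|Q\cap G_l|\le2^l\pi(Q)$. So the value of a test changes by at most
\[
4\cdot2^{-l}\sqrt{k\,2^l\pi(Q)\ln d_l}\le\gamma_l\big(\pi(Q)+k\big).
\]
The accumulated factor stays between $0.99\cdot0.95$ and $e^{1/20}$, and hence in $[7/8,9/8]$.

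Call the final weights $\pi'$. They are multiples of $2^{-l_0}$ with degrees at most $7\Lambda$. Thus at most $7\Lambda2^{l_0}n'=O(n\Lambda\log\Lambda)$ of them are positive.

\emph{Step 3: restoring the vertex weights.} Set $y'_e=\mu_e\pi'_e$ and $X_s=\{v\in X:w_v>s\}$. Then
\begin{align*}
y'[X]+w(X)&=\int_0^\infty\big(\pi'[X_s]+|X_s|\big)\,ds,\\
\deg_{y'}(v)+w_v&=\int_0^{w_v}\big(\pi'(\{e\ni v:\mu_e>s\})+1\big)\,ds.
\end{align*}
The same identities hold for $y$ and the original $\pi$. Each nonzero integrand is the value of a test, so (\ref{sets}) and (\ref{degs}) follow.

\emph{Step 4: computing the signs.} We use \cite[Theorems 3.1 and 3.3]{HSS}. Under the local lemma condition, the Moser--Tardos algorithm \cite{MT} may be run on any efficiently checkable subfamily of the bad events. When all $\xi\le1/2$, it makes $O(\sum\xi)$ resamplings in expectation. The probability that an omitted event holds at the end is at most the sum of the omitted values.

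With $d=d_l$, retain the events of order at most $k_0=\lceil\log_dn'\rceil$. There are at most $n'd^{2k}$ events of order $k$, so the retained ones can be listed in time polynomial in $n'$ and $d$. The omitted values sum to at most $n'\sum_{k>k_0}d^{-4k}\le1/(8n'^3)$. There are at most $\log_2(200n')$ rounds. For $n'\ge2$, the total failure probability is therefore at most $1/n'\le1/n$. The case $n'=1$ is trivial. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct a sequence in which any one of many long packets can be forced into a region crowded with short packets.

Put $\delta=1-1/\rho$. If $N<6$, the claimed bound is below $N$. The same holds if $\eps>2\delta$, because then $\rho<2$ and $(\rho-1)/\eps=\rho\delta/\eps<1$. Every pattern has at least $N$ sub-packets, so we may assume $N\ge6$ and $\eps\le2\delta$. Define
\begin{align*}
n&=\min\{\lfloor N/6\rfloor,\ 1+\lfloor\delta/(4\eps)\rfloor\},\\
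h&=\min\{\lfloor\rho\rfloor,\ \lfloor N/(6n)\rfloor\},\\
g&=N-nh-2(n-1),
\end{align*}
where $n=\lfloor N/6\rfloor$ if $\eps=0$. Then $g\ge N/2$, $\eps(n-1)\le\delta/4$, and
\begin{equation}\label{longs}
nh\ge\min\Big\{\frac N{12},\frac{\rho-1}{8\eps}\Big\}.
\end{equation}

\emph{The windows.} Divide $[0,2n-1]$, from left to right, into unit slots $L_1,\dots,L_{n-1}$, then $g$ middle slots of length $1/g$, and then unit slots $R_2,\dots,R_n$. Each slot is the window of one \emph{short} packet. For $k=1,\dots,n$, group $k$ consists of $h$ \emph{long} packets with window $[k-1,n+k-1]$. This window is made up of the middle slots and the $n-1$ unit slots $L_k,\dots,L_{n-1},R_2,\dots,R_k$.

\emph{The sizes.} Let $\beta=\delta/(2\rho)$ and $\gamma=(h-1+\rho)\beta\le\delta$. The nominal size is $\beta$ for a long packet, $1-h\beta$ for the packet of a unit slot, and $(1-\gamma)/g$ for the packet of a middle slot.

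Fix a long packet $P$ in group $k$. Raise its size to $\rho\beta=\delta/2$, and raise to $1$ the sizes of the packets of the unit slots in its window. Since $1-h\beta\ge1-\delta=1/\rho$, the resulting vector $B$ lies in $\mathcal B(b,\rho)$.

At constant rate $1$, each group $j<k$ exactly fills the room left in $L_j$, and each group $j>k$ fills the room left in $R_j$. Group $k$ fills the room left in the middle slots. This schedule never idles, so it is optimal by Jensen's inequality.

\emph{The overloaded set.} Suppose that $P$ has fewer than $g/32$ sub-windows. Each of them overlaps at most two middle slots in positive length. Otherwise its interior would contain a slot, and hence a sub-window of that slot's packet. The overlapped middle slots therefore have total length $z<1/16$.

Let $U$ be their union with the unit slots in the window of $P$. Then $|U|=n-1+z$ and $1/g\le|U|\le n$. Packet $P$ and the short packets of these slots must all be sent within $U$. Their total size $D=\delta/2+n-1+(1-\gamma)z$ satisfies
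\begin{align*}
D-(1+\eps)|U|&=\delta/2-\eps(n-1)-(\gamma+\eps)z\\
&\ge\delta/2-\delta/4-3\delta/16=\delta/16.
\end{align*}

If $\eps=0$, the mean rate on $U$ must exceed $1$, while the mean rate on $[0,2n-1]$ is $1$. By strict convexity, the pattern is not lossless for any $f$.

For general $\eps$, multiply all nominal and actual sizes by $\lambda$. Jensen's inequality on $U$ gives
\[
E^\eps_\Pi(\lambda B)\ge\frac1g\,f\Big(\lambda\Big(1+\frac\delta{32n}\Big)\Big),
\]
whereas $E^*(\lambda B)=(2n-1)f(\lambda)$. Under (\ref{shannon}), the former exceeds the latter for large $\lambda$. The required $\lambda$ depends only on $n$, $g$ and $\delta$, so it can be fixed before the pattern is chosen.

Thus every long packet needs at least $g/32\ge N/64$ sub-packets. Multiplying by (\ref{longs}) proves the theorem. \hfill$\Box$

\end{document}
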